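# Consensus protocols with nonmonotone discontinuous measurements and applications to quantized systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the consensus protocol $\dot x=-Lf(x)$ on a fixed digraph, where each agent has its own measurement function. The functions need only have finite one-sided limits, so they may be neither monotone nor continuous. On a strongly connected digraph, every bounded Filippov or Krasovskii solution is shown to converge to a single equilibrium. On a digraph containing a spanning tree, bounded solutions approach the set of equilibria, provided a weighted average of the initial root states avoids an explicit countable set. These solutions converge to a single equilibrium if, in addition, the functions of the roots are piecewise monotone. Examples show that the one-sided limits, the exceptional set and the additional condition cannot simply be omitted. As an application, practical consensus in finite time is obtained for a class of quantized nonmonotone sensors.

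## 1. Introduction

In many multi-agent systems, agents must reach agreement from distorted measurements of their states. A basic model is

$$\dot x=-Lf(x),\qquad f(x)=[f_1(x_1),\dots,f_n(x_n)]^\top, \tag{1}$$

where $L$ is a graph Laplacian and $f_i$ describes the sensor or quantizer of agent $i$. The natural goal is convergence to the set $\mathcal D$ of states at which the measurements agree. We first recall the closest results.

Liu et al. (2015) treat discontinuous, strictly increasing measurements. Ceragioli et al. (2011) study the uniform quantizer. Frasca (2012) gives finite-time results for a common nondecreasing quantizer, also on time-varying digraphs. Our starting point is the work of Wei et al. (2017, 2019). They assume that each $f_i$ is nondecreasing, negative near $-\infty$ and positive near $+\infty$. They prove that Filippov solutions approach $\mathcal D$ if the digraph is strongly connected, or if it contains a spanning tree and all the $f_i$ coincide. Different functions on a digraph containing a spanning tree are left as an open problem in Wei et al. (2017).

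Without monotonicity, the system is no longer cooperative, its energy is not convex, and equilibria may be unstable or form curves. Bonetto and Jardón-Kojakhmetov (2022) study equilibria and perturbations of such networks. The closest convergence theorem known to us comes from the theory of phase transitions and concerns

$$\dot x_i=-\bar f(x_i)+\sum_{j}\mu_j\bar f(x_j),\qquad \mu_j>0,\quad \sum_j\mu_j=1. \tag{2}$$

This is (1) on a complete graph with a common function. Pego (1992) showed that bounded solutions of (2) converge when $\bar f$ is locally Lipschitz and piecewise $C^1$. Park and Pego (2023) gave a corrected and simpler proof, and showed that the statement fails for infinitely many agents. Both proofs use Sard's theorem and a local analysis near curves of equilibria, which require differentiability.

This paper makes two contributions. First, we replace monotonicity by the existence of one-sided limits. On strongly connected digraphs, every bounded solution then converges to a single point of $\mathcal D$ (Theorem 3.6). This extends the theorem of Pego and Park to all such digraphs and to different, discontinuous functions. Second, we treat digraphs containing a spanning tree (Theorem 3.8). Bounded solutions starting outside an explicit countable family of hyperplanes approach $\mathcal D$, and they converge to a point if the roots have piecewise monotone functions. Together with a boundedness criterion, these results contain both theorems of Wei et al. (2017) and strengthen their conclusion from convergence to a set to convergence to a point.

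We use Lyapunov functions built from $\int\phi(f_i(\xi))\,d\xi$ with $\phi$ nondecreasing. Such families go back to Andrews and Ball (1982) and Novick-Cohen and Pego (1991). In those works, and in Ball and Şengül (2015), they yield convergence under a nondegeneracy condition on the nonlinearity. The choice $\phi(s)=s$ is the one used by Wei et al. The new step here is that, with finitely many agents, suitable members of the family become *exactly constant after a finite time* (Lemma 3.4). No smoothness or nondegeneracy is then needed.

Section 2 collects preliminaries. Section 3 contains the convergence theorems and the counterexamples. Section 4 deals with quantized systems, and Section 5 concludes.

## 2. Preliminaries

Let $\mathcal G$ be a weighted digraph on $\{1,\dots,n\}$. We have $a_{ij}>0$ if there is an edge from $j$ to $i\ne j$, and $a_{ij}=0$ otherwise. The Laplacian is given by $(Ly)_i=\sum_j a_{ij}(y_i-y_j)$. We write $\mathbf 1$ for a vector of ones, $(s)_+=\max\{s,0\}$, and $|E|$ for the Lebesgue measure of a set $E$.

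A *root* is a node from which every node can be reached. The other nodes are *followers*. The two sets are denoted by $R$ and $F$. Throughout, $\mathcal G$ contains a spanning tree, that is, $R\neq\emptyset$. The roots induce a strongly connected subgraph and receive no edges from $F$. The digraph is strongly connected exactly when $F=\emptyset$.

**Lemma 2.1.** We have $\ker L=\mathbb R\mathbf 1$. Moreover, there are weights $w_i>0$ such that
$$w_R^\top L_{RR}=0,\qquad w_R^\top\mathbf 1=1,\qquad w_F^\top L_{FF}=\mathbf 1^\top .$$

These are standard facts about M-matrices (Berman and Plemmons, 1994). For the last identity, $L_{FF}$ is a nonsingular M-matrix because every follower is reachable from $R$. Its inverse is therefore nonnegative, and $w_F^\top=\mathbf 1^\top L_{FF}^{-1}$ is positive.

A function $h:\mathbb R\to\mathbb R$ is *regulated* if the limits $h(p^-)$ and $h(p^+)$ exist and are finite for every $p$. Continuous functions, monotone functions and functions of locally bounded variation are regulated. We call $h$ *piecewise monotone* if for every $p$ there is $\delta>0$ such that $h$ is monotone on each of $(p-\delta,p)$ and $(p,p+\delta)$. For regulated $h$, put
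$$K[h](p)=\operatorname{co}\{h(p^-),h(p),h(p^+)\}.$$
The following properties are elementary.

**Lemma 2.2.** A regulated function $h$ is Borel and locally bounded, and has at most countably many discontinuities. If $\xi_k\to p$, $\xi_k>p$ and $\eta_k\in K[h](\xi_k)$, then $\eta_k\to h(p^+)$. The analogous statement holds from the left. In particular, $K[h]$ has a closed graph.

We also use the change of variables formula (Serrin and Varberg, 1969).

**Lemma 2.3.** Let $u$ be locally absolutely continuous, and let $g$ be Borel and locally bounded. Then $\int_0^{u(t)}g$ is locally absolutely continuous, with derivative $g(u(t))\dot u(t)$ almost everywhere. Moreover, $\dot u=0$ almost everywhere on the preimage of any countable set.

## 3. Multi-Agent Systems with Nonmonotone Measurements

We study (1) under the following standing assumption.

**Assumption 3.1.** Each $f_i$ is regulated.

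Write $K_i=K[f_i]$ and $K(x)=\prod_iK_i(x_i)$. A *solution* is a locally absolutely continuous function $x$, together with a measurable *output* $y$, such that

$$\dot x(t)=-Ly(t),\qquad y(t)\in K(x(t))\qquad\text{for almost all }t. \tag{3}$$

By measurable selection, every Filippov or Krasovskii solution of (1) is a solution in this sense. Solutions exist locally, and a bounded maximal solution is defined on $[0,\infty)$; see Aubin and Cellina (1984) and Filippov (1988). We consider only maximal solutions and do not assume uniqueness. The set of equilibria is
$$\mathcal D=\Big\{x\in\mathbb R^n\ \Big|\ \bigcap_{i}K_i(x_i)\ne\emptyset\Big\}.$$
If $f_i$ is monotone or right-continuous, then $K_i$ is its Filippov set-valued map, so $\mathcal D$ is the set used by Wei et al. (2017). Passing to right-continuous versions of the $f_i$ does not change the Filippov solutions.

By Lemmas 2.2 and 2.3, for almost all $t$ and every $i$,

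$$\dot x_i(t)=0\quad\text{or}\quad f_i\text{ is continuous at }x_i(t)\text{ and }y_i(t)=f_i(x_i(t)). \tag{4}$$

We discard the null set of times at which (3) or (4) fails. Limits involving $y$ are essential limits, and they become ordinary limits once a further null set is discarded. Times at which $y$ is evaluated are always chosen among the remaining ones. We say that $x$ *stops* if it is constant for all large $t$.

**Lemma 3.2.** Let $x$ be a bounded solution.

(i) If $C$ is compact and convex and $\operatorname{dist}(y(t),C)\to0$, then $C$ contains a multiple of $\mathbf 1$. In particular, if $x(t)\to x^*$, then $x^*\in\mathcal D$.

(ii) If $y(t)\to c\mathbf 1$, then $\operatorname{dist}(x(t),\mathcal D)\to0$.

*Proof.* (i) The averages $\bar y(T)=T^{-1}\int_0^Ty$ have a cluster point in $C$. It lies in $\ker L$, since $L\bar y(T)=(x(0)-x(T))/T\to0$. If $x(t)\to x^*$, Lemma 2.2 allows the choice $C=K(x^*)$.

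(ii) Since the graphs of the $K_i$ are closed, every cluster point $p$ of $x(t)$ satisfies $c\mathbf 1\in K(p)$. ∎

We now introduce the Lyapunov functions. Let $\Phi:\mathbb R\to\mathbb R$ be convex, and let $\phi(s)$ be the midpoint of the subdifferential $\partial\Phi(s)$. Choose Borel functions $g_i$ with $g_i(\xi)\in\partial\Phi(f_i(\xi))$. Except in Proposition 3.9, we take $g_i=\phi\circ f_i$. For $S\in\{R,F\}$, define
$$V_S(x)=\sum_{i\in S}w_i\int_0^{x_i}g_i(\xi)\,d\xi .$$
Along a solution, let $\sigma_i=g_i(x_i)$ when $y_i=f_i(x_i)$, and $\sigma_i=\phi(y_i)$ otherwise. Thus $\sigma_i\in\partial\Phi(y_i)$, and for the default choice of $g_i$ we always have $\sigma_i=\phi(y_i)$. Put
$$B_{ij}=\Phi(y_j)-\Phi(y_i)-\sigma_i(y_j-y_i)\ge0,\qquad Q_S=\sum_{i\in S}\sum_jw_ia_{ij}B_{ij}.$$
The next lemma is a version of the usual entropy identity for Markov chains.

**Lemma 3.3.** Let $\beta_r=\sum_{i\in F}w_ia_{ir}$. Along any solution, almost everywhere,

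$$\dot V_R=-Q_R,\qquad \dot V_F=-Q_F-\sum_{i\in F}\Phi(y_i)+\sum_{r\in R}\beta_r\Phi(y_r). \tag{5}$$

*Proof.* By Lemma 2.3 and (4), $\dot V_S=\sum_{i\in S}w_i\sigma_i\dot x_i$. With $\Phi$ applied componentwise,
$$\sigma_i\dot x_i=\sum_ja_{ij}\sigma_i(y_j-y_i)=-(L\Phi(y))_i-\sum_ja_{ij}B_{ij}.$$
Multiply by $w_i$, sum over $S$, and use Lemma 2.1. ∎

For a closed interval $I$, possibly a point or a half-line, let $\Phi_I(s)=\frac12\operatorname{dist}(s,I)^2$. Its derivative $\phi_I$ is nondecreasing and 1-Lipschitz. It vanishes exactly on $I$ and is injective outside $I$. Since $0\le\phi_I'\le1$ almost everywhere, the choice $\Phi=\Phi_I$ gives

$$B_{ij}=\int_{y_i}^{y_j}\big(\phi_I(s)-\phi_I(y_i)\big)ds\ \ge\ \tfrac12\big(\phi_I(y_j)-\phi_I(y_i)\big)^2. \tag{6}$$

If $Q_R=0$, then $\phi_I(y_r)$ is the same for all roots, by strong connectivity. Hence, for $\Phi=\Phi_I$,

$$Q_R=0\ \Longrightarrow\ \text{the root outputs are all equal, or all lie in }I. \tag{7}$$

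We write $I_\varepsilon=I+[-\varepsilon,\varepsilon]$. The following lemma is the key step.

**Lemma 3.4.** Let $x$ be a bounded solution, $S\in\{R,F\}$, and $I$ a compact interval. Suppose there are times $t_k\to\infty$ with $\operatorname{dist}(y_i(t_k),I)\to0$ for all $i\in S$. Let $\varepsilon>0$ and $\Phi=\Phi_{I_\varepsilon}$. If $V_S(x(t))$ is nonincreasing for large $t$, then it is constant for large $t$.

*Proof.* Pass to a subsequence along which $x(t_k)\to p$ and, for each $i$, the sign of $x_i(t_k)-p_i$ (positive, negative or zero) does not depend on $k$.

Let $i\in S$. If $x_i(t_k)>p_i$, Lemma 2.2 gives $f_i(p_i^+)=\lim_ky_i(t_k)\in I$. Hence $f_i$ takes values in $I_\varepsilon$ on some interval $(p_i,p_i+\delta)$, and $g_i$ vanishes there. Therefore
$$\int_{p_i}^{x_i(t_k)}g_i(\xi)\,d\xi=0\qquad\text{for all large }k.$$
The same holds if $x_i(t_k)<p_i$, and it is trivial if $x_i(t_k)=p_i$.

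Thus $V_S(x(t_k))=V_S(p)$ for all large $k$. An eventually nonincreasing function that takes the same value at arbitrarily large times is eventually constant. ∎

Convergence of the outputs does not by itself give convergence of the states, because $f_i$ may be constant on an interval. The next lemma controls the motion on such intervals.

**Lemma 3.5.** Let $x$ be a bounded solution and let $I=[c_-,c_+]$, where $c_-\le c_+$. Let $i$ be an agent with $\operatorname{dist}(y_i(t),I)\to0$, and put $U=(\liminf_{t\to\infty} x_i(t),\limsup_{t\to\infty} x_i(t))$.

(i) We have $f_i(\xi)\in I$ at every continuity point $\xi\in U$.

(ii) Suppose that $f_i$ takes no value in $(c_-,c_+)$ at a continuity point. If $i\in F$, suppose also that, for each $c\in\{c_-,c_+\}$,

$$\sum_{r\in R}(y_r-c)_+\in L^1(0,\infty)\quad\text{or}\quad\sum_{r\in R}(c-y_r)_+\in L^1(0,\infty). \tag{8}$$

Then $x_i(t)$ converges.

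*Proof.* (i) Since $x_i$ is continuous, there are times $t_k\to\infty$ with $x_i(t_k)\to\xi$. Then $y_i(t_k)\to f_i(\xi)$, so $f_i(\xi)\in I$.

(ii) Let $S\in\{R,F\}$ contain $i$, and fix $c\in\{c_-,c_+\}$. Take $\Phi(s)=(s-c)_+$ or $\Phi(s)=(c-s)_+$. If $i\in F$, make the choice for which $\sum_r\Phi(y_r)$ is integrable. Since $V_S$ is bounded along the solution and $\Phi\ge0$, (5) shows that $Q_S$ is integrable.

When $y_i=c$, we have $\sigma_i=\frac12$ for the first choice and $\sigma_i=-\frac12$ for the second. In both cases $B_{ij}=\frac12|y_j-c|$, so $w_i|\dot x_i|\le2Q_S$. Consequently,
$$\int_{\{t\,:\,y_i(t)\in\{c_-,c_+\}\}}|\dot x_i|\,dt<\infty .$$
By (i) and (4), $y_i(t)\in\{c_-,c_+\}$ whenever $x_i(t)\in U$ and $\dot x_i(t)\neq0$. So $x_i$ travels a finite total distance inside $U$. If $U$ were nonempty, $x_i$ would cross a fixed subinterval of $U$ infinitely often, which is impossible. ∎

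**Theorem 3.6.** Let $\mathcal G$ be strongly connected and let Assumption 3.1 hold. Then every bounded solution converges to a point of $\mathcal D$. Moreover, either the solution stops, or $y(t)\to c\mathbf 1$ for some $c\in\mathbb R$.

*Proof.* Call $c$ a *limit level* if $y(t_k)\to c\mathbf 1$ for some times $t_k\to\infty$. With $\Phi(s)=s^2/2$, (5) shows that $\sum_{i,j}w_ia_{ij}(y_i-y_j)^2$ is integrable. Since $y$ is bounded and $\mathcal G$ is strongly connected, a limit level exists.

Let $c$ be any limit level and let $\varepsilon>0$. Apply Lemma 3.4 with $I=\{c\}$. For $\Phi=\Phi_{I_\varepsilon}$, it gives $Q_R=0$ for almost all large $t$. By (7),

$$y(t)\in\mathbb R\mathbf 1\quad\text{or}\quad\|y(t)-c\mathbf 1\|_\infty\le\varepsilon\qquad\text{for almost all large }t. \tag{9}$$

Suppose there are two limit levels $c\ne c'$. Applying (9) to both with $\varepsilon<|c-c'|/2$ gives $y(t)\in\mathbb R\mathbf 1$ for almost all large $t$. Hence $x$ stops.

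Suppose instead that $c$ is the only limit level. If $y(t)\not\to c\mathbf 1$, then (9) provides $\varepsilon>0$ and times $t_k\to\infty$ with $y(t_k)=c_k\mathbf 1$ and $|c_k-c|>\varepsilon$. A cluster point of $(c_k)$ would be a second limit level. So $y(t)\to c\mathbf 1$, and Lemma 3.5(ii) with $I=\{c\}$ shows that $x(t)$ converges.

In both cases, the limit belongs to $\mathcal D$ by Lemma 3.2(i). ∎

To apply Lemma 3.5 to followers, we need the roots to satisfy (8).

**Lemma 3.7.** In the setting of Theorem 3.6, let every $f_i$ be piecewise monotone. Let $x$ be a bounded solution that does not stop, so that $y(t)\to c\mathbf 1$. Then (8) holds.

*Proof.* Subtracting $c$ from every $f_i$, we may assume $c=0$. Let $x^*=\lim x(t)$. The proof has three steps.

*(i) There is $T$ such that, for all $t\ge T$ and all $i$,*

$$f_i(\xi)\in\operatorname{co}\{0,y_i(t)\}\quad\text{for all }\xi\text{ strictly between }x_i^*\text{ and }x_i(t). \tag{10}$$

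Consider the right side of $x_i^*$; the left side is symmetric. If the right limit of $f_i$ at $x_i^*$ is nonzero, then Lemma 2.2 and $y_i(t)\to0$ force $x_i(t)\le x_i^*$ for large $t$. Otherwise, $f_i$ is monotone on some interval $(x_i^*,x_i^*+\delta)$ and tends to $0$ at its left end. This gives (10) whenever $x_i(t)$ lies in that interval.

*(ii) We may assume that $\min_iy_i(t)<0$ for all $t\ge T$.*

Suppose $y(t_1)\ge0$ componentwise for some $t_1\ge T$. For $\Phi=\Phi_{[0,\infty)}$, (10) gives $V_R(x(t_1))=V_R(x^*)$. Since $V_R(x(t))$ is nonincreasing, $Q_R=0$ almost everywhere after $t_1$. By (7), at almost every later time, $y(t)\in\mathbb R\mathbf 1$ or $y(t)\ge0$.

If also $y(t_2)\le0$ for some $t_2\ge T$, the symmetric conclusion holds after $t_2$. The two together give $y(t)\in\mathbb R\mathbf 1$ for almost all large $t$, so $x$ stops, contrary to the hypothesis. Thus $t_1$ and $t_2$ cannot both exist. The claim follows after replacing $x$, $y$ and $f_i(\xi)$ by $-x$, $-y$ and $-f_i(-\xi)$ if necessary.

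*(iii) The positive part of $M(t)=\max_iy_i(t)$ is integrable.*

Let $\rho=\sup_t\|x(t)\|_\infty$, and define a finite measure on $\mathbb R$ by
$$\nu(A)=\sum_iw_i\,\big|\{\xi\in[-\rho,\rho]\mid f_i(\xi)\in A\}\big| .$$
For $m>0$, let $E_m=\{t\ge T\mid m<M(t)\le2m\}$. Take $\Phi=\Phi_{(-\infty,m/2]}$, so that $\phi(s)=(s-m/2)_+$.

For $t\in E_m$, one of the numbers $\phi(y_i)$ is zero and another exceeds $m/2$. On a path joining the two nodes, some edge has $|\phi(y_i)-\phi(y_j)|\ge m/(2n)$. Let $b$ be the smallest positive value of $w_ia_{ij}$. By (6), $Q_R\ge bm^2/(8n^2)$ on $E_m$. Hence, for any $t_1\in E_m$,
$$\frac{bm^2}{8n^2}\,\big|E_m\cap[t_1,\infty)\big|\le V_R(x(t_1))-V_R(x^*)\le\frac{3m}{2}\,\nu\big((m/2,2m]\big).$$
The last inequality holds because, by (10), $f_i\le2m$ between $x_i^*$ and $x_i(t_1)$. Letting $t_1$ approach $\inf E_m$ yields
$$\int_{E_m}M\,dt\le2m|E_m|\le\frac{24n^2}{b}\,\nu\big((m/2,2m]\big).$$
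Now sum over $m=2^k$, $k\in\mathbb Z$. Each positive number lies in two of the intervals $(m/2,2m]$. Therefore $\int_T^\infty(M)_+\,dt\le48n^2\nu(\mathbb R)/b<\infty$, which proves (8). ∎

We turn to digraphs containing a spanning tree. For $p\in\mathbb R^R$, let $J(p)=\bigcap_{r\in R}K_r(p_r)$. Define the exceptional set
$$\mathcal N=\big\{w_R^\top p\ \big|\ f_i(\xi)\in\operatorname{int}J(p)\text{ for some }i\in F\text{ and some continuity point }\xi\text{ of }f_i\big\}.$$
If $J(p)$ has nonempty interior, then each $p_r$ is a discontinuity of $f_r$. Hence $\mathcal N$ is at most countable. It is empty in each of the following cases:

- there are no followers;
- at least one root has a continuous function;
- all agents share one monotone function.

**Theorem 3.8.** Let $\mathcal G$ contain a spanning tree and let Assumption 3.1 hold. Let $x$ be a bounded solution with $w_R^\top x_R(0)\notin\mathcal N$.

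(a) Either $x(t)$ converges to a point of $\mathcal D$, or $y(t)\to c\mathbf 1$ for some $c$. In both cases, $\operatorname{dist}(x(t),\mathcal D)\to0$.

(b) Suppose in addition that the functions of the roots are piecewise monotone, or that no follower's function is almost everywhere constant on a nondegenerate interval. Then $x(t)$ converges to a point of $\mathcal D$.

*Proof.* There are four steps.

*(i) The roots.* They form a strongly connected system on their own. By Theorem 3.6, $x_R(t)$ converges to some $p$. The quantity $w_R^\top x_R$ is conserved, so $w_R^\top p\notin\mathcal N$. We distinguish two cases.

- *Case A: $x_R$ stops.* Put $I=J(p)=[c_-,c_+]$. For almost all large $t$ we have $L_{RR}y_R=0$, so the root outputs are equal and lie in $I$.
- *Case B: $x_R$ does not stop.* Then $y_R(t)\to c\mathbf 1$. Put $I=\{c\}$.

*(ii) The outputs of the followers approach $I$.* Fix $\varepsilon>0$ and take $\Phi=\Phi_{I_\varepsilon}$. In both cases, $\Phi(y_r)=0$ for all roots and almost all large $t$. Then (5) gives

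$$\dot V_F\le-\sum_{i\in F}\Phi_{I_\varepsilon}(y_i)\qquad\text{for almost all large }t. \tag{11}$$

Since $V_F$ is bounded along the solution, the sum in (11) is integrable. Using this with $\varepsilon=1/k$, we find times $t_k\ge k$ such that $\operatorname{dist}(y_i(t_k),I)\le2/k$ for all $i\in F$.

Lemma 3.4 now shows that, for each fixed $\varepsilon$, the function $V_F(x(t))$ is eventually constant. By (11), $y_i(t)\in I_\varepsilon$ for all $i\in F$ and almost all large $t$. Thus $\operatorname{dist}(y_i(t),I)\to0$ for every agent.

*(iii) Conclusion in Case A.* Since $w_R^\top p\notin\mathcal N$, no follower's function takes a value in $(c_-,c_+)$ at a continuity point. The functions $(y_r-c_+)_+$ and $(c_--y_r)_+$ vanish for large $t$, so (8) holds at both endpoints. By Lemmas 3.5(ii) and 3.2(i), $x(t)$ converges to a point of $\mathcal D$. This proves (a) and (b) in Case A.

*(iv) Conclusion in Case B.* Step (ii) gives $y(t)\to c\mathbf 1$, and (a) follows from Lemma 3.2(ii).

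If the root functions are piecewise monotone, Lemma 3.7 applied to the roots gives (8), and Lemma 3.5(ii) shows that every follower converges. Under the other hypothesis of (b), convergence follows from Lemma 3.5(i), since a nonconvergent follower would have $f_i=c$ almost everywhere on an interval. The limit lies in $\mathcal D$ by Lemma 3.2(i). ∎

Boundedness can be checked on the functions themselves.

**Proposition 3.9.** Let Assumption 3.1 and the following conditions hold.

(B1) There is $c_0$ such that $\xi\,(f_r(\xi)-c_0)\ge0$ for all $r\in R$ and all large $|\xi|$.

(B2) For every $\rho>0$ there is $\rho'>0$ such that $f_i(-\xi)\le f_r(\eta)\le f_i(\xi)$ whenever $i\in F$, $r\in R$, $|\eta|\le\rho$ and $\xi\ge\rho'$.

Then every solution is bounded, and hence defined on $[0,\infty)$.

*Proof.* Take $\Phi(s)=|s-c_0|$. By (B1), we may choose $g_r(\xi)=\operatorname{sign}\xi$ for large $|\xi|$. Then $V_R$ is radially unbounded in $x_R$, and it is nonincreasing by (5). So $\|x_R(t)\|_\infty<\rho$ for some $\rho$ and all $t$.

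The root outputs therefore lie in the closed convex hull $I$ of $\bigcup_rf_r([-\rho,\rho])$. Now take $\Phi=\operatorname{dist}(\cdot,I)$. By (B2), we may choose $g_i(\xi)=\operatorname{sign}\xi$ for $i\in F$ and $|\xi|\ge\rho'$. Then $V_F$ is radially unbounded in $x_F$, and it is nonincreasing by (5). ∎

**Remark 3.10.** Conditions (B1) and (B2) hold whenever every $f_i(\xi)$ tends to $\pm\infty$ as $\xi\to\pm\infty$. They also hold under the hypotheses of either theorem of Wei et al. (2017). Under those hypotheses, $\mathcal N=\emptyset$ and the functions are monotone. Both theorems thus follow from Theorem 3.8(b), with convergence to a single point and without assuming completeness of solutions.

We close this section with three examples. The first shows that Theorem 3.6 fails if one-sided limits are missing at a single point, even for system (2).

**Example 3.11.** Take $n=4$ and $a_{ij}=\frac14$ for $i\ne j$, so that $\dot x_i=\frac14\sum_jy_j-y_i$. Let $m$ be smooth on $[1,\infty)$ with $|m|\le1$, $|\dot m|\le1/t$ and $|\ddot m|<2/t^2$. Put
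$$x_1=7+m-\dot m,\qquad x_2=12-m-\dot m,\qquad x_3=\dot m+\frac2t,\qquad x_4=\dot m-\frac2t,$$
and $y_i=m-\ddot m-\dot x_i$. Since $\sum_ix_i$ is constant, $\dot x=-Ly$.

The four states lie in the disjoint sets $[5,9]$, $[10,14]$, $(0,3]$ and $[-3,0)$. We have $y_1=x_1-7$ and $y_2=12-x_2$. Moreover, $\dot x_3<0<\dot x_4$, so $y_3$ and $y_4$ are bounded smooth functions of $x_3$ and $x_4$, respectively. Hence there is one locally bounded function $\bar f$, smooth on $\mathbb R\setminus\{0\}$ and equal to the identity for large $|\xi|$, such that $y_i=\bar f(x_i)$ for all $i$. Thus $x$ is a bounded classical solution of (2) for $t\ge1$. For $m(t)=\sin(\log t)$, it does not converge.

One can also take $m(t)=\int_0^1\cos(u\log t)\,du=\sin(\log t)/\log t$. Then $\bar f$ is continuous once we set $\bar f(0)=0$, while $x_1$ has infinite total variation. So the convergent trajectories of Theorem 3.6 can have infinite length.

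The second example shows that Theorem 3.8(b) needs an additional hypothesis, even for smooth functions.

**Example 3.12.** Let $n=3$ and $a_{12}=a_{21}=a_{31}=1$, with no other edges. Put $\psi(\xi)=e^{-1/\xi^2}$ and $h(\xi)=\sin(1/\xi)$. Choose $C^\infty$ functions, equal to the identity for large $|\xi|$, such that for $0<|\xi|\le1$,
$$f_1(\xi)=-\psi(\xi)h'(\xi),\qquad f_2(\xi)=f_1(-\xi)-\psi(\xi),\qquad f_3(\xi)=0 .$$
Here $\mathcal N=\emptyset$. Let $\dot x_1=-\psi(x_1)$ with $x_1(0)=1$, and put $x_2=-x_1$ and $x_3=h(x_1)$. This is a bounded solution of (1). Since $x_1$ decreases to $0$, the follower $x_3$ oscillates between $-1$ and $1$ forever.

The third example shows that $\mathcal N$ cannot be ignored, even for nondecreasing functions.

**Example 3.13.** Let $n=3$, $a_{21}=1$ and $a_{31}=2$, with no other edges. Take $f_1=\operatorname{sign}$ and $f_2(\xi)=f_3(\xi)=\xi$. Then $\mathcal N=\{0\}$, and
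$$x_1=0,\qquad x_2=\frac{\sin t-\cos t}{2},\qquad x_3=\frac{4\sin t-2\cos t}{5}$$
is a Filippov solution with $y_1=\sin t$. It does not approach $\mathcal D\subset\{x_2=x_3\}$.

The open problem of Wei et al. (2017) therefore has a negative answer in general. By Theorem 3.8, the answer is positive for all bounded solutions with $w_R^\top x_R(0)\notin\mathcal N$.

## 4. Applications to quantized consensus

A *step function* is a function that is constant between consecutive points of a locally finite set. Such functions model quantizers whose levels need not be ordered.

**Corollary 4.1.** Let $\mathcal G$ contain a spanning tree and let every $f_i$ be a step function. Let $x$ be a bounded solution with $w_R^\top x_R(0)\notin\mathcal N$. Then the roots stop and $x(t)$ converges. For all large $t$, the set $K(x(t))$ is constant and $x(t)\in\mathcal D$. In particular, on a strongly connected digraph every bounded solution stops at an equilibrium.

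*Proof.* We use the interval $I$ from the proof of Theorem 3.8, which all outputs approach. The $f_i$ take finitely many values on bounded sets. So, by (4), for almost all large $t$ each agent satisfies $\dot x_i=0$ or $y_i\in I$. For $\Phi=\Phi_I$, this gives $\dot V_R=\dot V_F=0$ for almost all large $t$.

In Case B, (7) would then make the root outputs equal, and the roots would stop. So Case A holds, and $x(t)$ converges to some $x^*$. Moreover, (5) and $\dot V_F=0$ show that all outputs lie in $I$ for almost all $t\ge T$, for some $T$.

Enlarge $T$ so that each $x_i(t)$ stays in a neighborhood of $x_i^*$ in which $f_i$ is constant on either side of $x_i^*$. Suppose a follower has $x_i(t_1)>x_i^*$ for some $t_1>T$, and let $\gamma$ be the value of $f_i$ on that side. Then $\gamma\in I$. Since $w_R^\top x_R(0)\notin\mathcal N$, the value $\gamma$ is an endpoint of $I$. Hence $\dot x_i=\sum_ja_{ij}(y_j-\gamma)$ has one sign whenever $x_i>x_i^*$. Since $x_i\to x_i^*$, this sign is nonpositive. The left side is symmetric, so $|x_i-x_i^*|$ is nonincreasing after $T$.

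Each agent therefore either stays strictly on one side of its limit, or reaches the limit and remains there. So $K(x(t))$ is eventually a fixed compact convex set. By Lemma 3.2(i), this set contains a multiple of $\mathbf 1$. ∎

Now let each agent read its state through its own sensor $h_i$ and transmit the reading through the uniform quantizer $q(z)=\Delta\lfloor z/\Delta+\frac12\rfloor$, where $\Delta>0$:

$$\dot x_i=\sum_ja_{ij}\big(q(h_j(x_j))-q(h_i(x_i))\big). \tag{12}$$

**Corollary 4.2.** Let $\mathcal G$ contain a spanning tree. Let each $h_i$ be continuous and piecewise monotone, with $h_i(\xi)\to\pm\infty$ as $\xi\to\pm\infty$. Then every Filippov or Krasovskii solution of (12) converges to a point. Moreover, there are $k\in\mathbb Z$ and $T<\infty$, depending on the solution, such that
$$|h_i(x_i(t))-k\Delta|\le\frac\Delta2\qquad\text{for all }i\text{ and all }t\ge T.$$

*Proof.* Each $f_i=q\circ h_i$ is constant on a small interval on either side of any point, so it is a step function. All solutions are bounded by Proposition 3.9.

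By continuity of $h_i$, we have $K_i(\xi)\subset K[q](h_i(\xi))$. The interior of this set contains no multiple of $\Delta$, so $\mathcal N=\emptyset$.

By Corollary 4.1, $\bigcap_iK_i(x_i(t))$ is eventually a fixed nonempty interval. Its endpoints are multiples of $\Delta$; let $k\Delta$ be one of them. Then $k\Delta\in K[q](h_i(x_i(t)))$ for all $i$, which is the stated inequality. ∎

**Remark 4.3.** For $h_i(\xi)=\xi$, Corollary 4.2 gives the practical consensus studied by Ceragioli et al. (2011), Frasca (2012) and Wei et al. (2017), on a fixed digraph. It also allows, for example, each $h_i$ to be a different polynomial of odd degree with positive leading coefficient.

## 5. Conclusions

Monotonicity of the measurements is not needed for convergence of the protocol $\dot x=-Lf(x)$. On strongly connected digraphs, finite one-sided limits suffice for every bounded solution to converge to an equilibrium, and one oscillatory discontinuity can destroy this property. On digraphs containing a spanning tree, the same conclusion holds if the root functions are also piecewise monotone and the initial root average avoids a countable set. For step functions, such solutions enter the equilibrium set in finite time. Nonmonotone measurements with switching topologies, delays or vector-valued states remain to be studied.
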